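\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{introproposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{introremark}{Remark}
\newtheorem*{introdefinition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Span}{\operatorname{span}}

\title{\textbf{Null controllability of backward stochastic parabolic\\
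systems by controls with limited memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of \(n\) backward stochastic heat equations with constant
couplings, common scalar diffusion and control matrix \(B\) is known to be
null controllable exactly when a word-rank condition holds. We ask how much
of the past of the driving scalar Brownian motion \(W\) the control has to
remember. The current value \(W_t\) suffices if and only if the symmetrized
words have full rank. For every controllable system it suffices to store
\(\lfloor(n-\rank B)/3\rfloor\) further values, sampled at deterministic
times, and this number is optimal. Linear filters of any prescribed bounded
complexity all fail for some controllable system. In contrast, the current
value of one fixed scalar diffusion, for instance
\(dX=e^{-X^2}dt+dW\), suffices for every controllable system of every size.
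In all positive cases the small-time cost is at most \(Ce^{C/T}\).
\end{abstract}

\textbf{Keywords.} Backward stochastic parabolic system; null
controllability; Markovian control; symmetrized words; bilinear system;
differential algebra.

\textbf{MSC 2020.} 93B05, 93E20, 60H15, 12H05.

\section*{Introduction}

In a backward stochastic parabolic system, a control can pass from one
component to another through the martingale integrand. Fadili~\cite{Fadili}
described this mechanism exactly for constant couplings \(A_1,A_2\) and a
common scalar diffusion. Such a system is null controllable from an
arbitrary open set if and only if the words in \(A_1,A_2\), applied to the
control matrix, span the state space. The finite-dimensional form of this
condition is due to Peng~\cite{Peng}. Sun~\cite{Sun} has recently given a
Hautus form of it, and L\"u and Wang~\cite{LuWang} a classification of
general finite-dimensional linear stochastic systems. Scalar parabolic
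equations and cascades with variable coefficients are treated
in~\cite{TangZhang,BEM}.

In these works the admissible controls may depend on the whole past of the
noise. Some randomness is indispensable, because a deterministic control
does not see the letter \(A_2\) at all. Moreover, the order of the letters
in a word is the order of integration in an iterated It\^o integral, and
such an integral is in general not a function of \(W_t\). This raises a
question which, to our knowledge, has not been considered. \emph{How much of
the past must a null control remember in order to exploit the word-rank
condition?}

We answer it for three kinds of memory: stored values of \(W\), linear
filters of \(W\), and an autonomous scalar diffusion driven by \(W\). For
stored values we obtain an exact criterion and the optimal number of values,
which grows like \(n/3\). For linear filters we show that no bound on their
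complexity is sufficient for all systems. One might therefore expect the
memory to grow with the number of equations. The main point of this paper is
that it need not grow. A single nonlinear scalar diffusion, chosen once and
for all, serves every controllable system. For polynomial drifts and
diagonalizable \(A_2\), nonlinearity is exactly the property required.

Several ingredients have a history. Symmetrized words, or Hurwitz products,
occur in the reachability theory of doubly indexed systems~\cite{FM}.
Testing against stochastic exponentials turns our questions on linear
memories into observability questions for deterministic bilinear systems. In
that theory, universal inputs are studied in~\cite{Sussmann}, and the
insufficiency of constant inputs for identification in~\cite{SWM}. We pass
from a finite-dimensional rank condition to a localized control by the
fictitious control method~\cite{CoronLissy,DuprezLissy}; the qualitative
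form of this step is the time-dependent Kalman theorem of~\cite{ABDG}.

A nonlinear memory has no such Gaussian description. We show instead that an
unobserved direction produces a solution of an ordinary differential system
in the memory variable, in which the drift of the memory plays the role of
an input. We then exclude this solution by exterior powers and comparison of
degrees. These are standard tools of differential Galois
theory~\cite[Chapter~4]{PS}, and the comparison used for polynomial drifts
is close to one of Mitschi and Singer~\cite{MS}.

\subsection*{Setting and statement of the main theorem}

We work in the framework of~\cite{Fadili}. The domain \(\D\subset\R^N\) is
bounded, connected and of class \(C^2\), and \(G\subset\D\) is open and
nonempty. The filtration \(\F=(\mathcal F_t)\) is the augmented filtration
of a real Brownian motion \(W\). Given \(d>0\),
\(A_1,A_2\in\R^{n\times n}\) and \(B\in\R^{n\times m}\), the controlled
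system is
\begin{equation}
\begin{cases}
dy=\bigl[-d\Delta y+A_1y+A_2Y+B\1_Gv\bigr]dt+Y\,dW_t
 &\text{in }(0,T)\times\D,\\
y=0&\text{on }(0,T)\times\partial\D,\\
y(T)=y_T&\text{in }\D.
\end{cases}
\tag{I.1}
\end{equation}
It is well posed for \(y_T\in L^2_{\mathcal F_T}(\Omega;L^2(\D)^n)\) and
progressively measurable \(v\in L^2_\F(0,T;L^2(G)^m)\). A star denotes
transposition. A subspace of \(\R^n\) is called \emph{invariant} if both
\(A_1\) and \(A_2\) preserve it, and \(\mathcal R(A_1,A_2,B)\) is the
smallest invariant subspace containing \(\Ran B\). The word-rank condition
reads
\begin{equation}
\mathcal R(A_1,A_2,B)=\R^n.
\tag{I.2}
\end{equation}

\begin{introdefinition}
A \emph{memory} is a family of \(\sigma\)-fields
\(\mathcal G_t\subset\mathcal F_t\), not necessarily increasing. System
(I.1) is \emph{null controllable with this memory} if every \(y_T\) admits a
control \(v\) such that \(y(0)=0\) and \(v(t)\) is
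\(\mathcal G_t\)-measurable for almost every \(t\).
\end{introdefinition}

The restriction concerns \(v\) alone. The datum \(y_T\) and the solution
\((y,Y)\) may depend on the whole path. We consider the following memories.

\medskip
\noindent\textbf{Stored values.}
We say that (I.1) is null controllable \emph{with \(k\) stored values} if it
is so with the memory
\(\mathcal G_t=\sigma(W_t,W_{s_1(t)},\dots,W_{s_k(t)})\) for some
deterministic Borel functions \(0\le s_i(t)\le t\). The case \(k=0\)
corresponds to controls \(u(t,x,W_t)\).

\medskip
\noindent\textbf{Linear memories.}
These are given by
\(\mathcal G_t=\sigma(\int_0^t\theta\,dW:\theta\in\mathcal H_t)\), where
\(\mathcal H_t\) is a subspace of \(L^2(0,t)\). The memory has
\emph{complexity at most \(L\)} if each \(\theta\in\mathcal H_t\) satisfies,
in the sense of distributions on \((0,t)\), an equation
\begin{equation}
\sum_{i,j=0}^{L}c_{ij}\,\partial_s^j(s^i\theta)=0,
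\qquad (c_{ij})\ne0.
\tag{I.3}
\end{equation}
The real constants \(c_{ij}\) may depend on \(t\) and \(\theta\). Delays,
moving averages, time-invariant filters of finite order and fractional
integrals all have finite complexity (Example~\ref{ex:linear}).

\medskip
\noindent\textbf{A scalar diffusion.}
Call \(\mu\in C^\infty(\R)\) \emph{admissible} if
\(r\mu(r)\le C(1+r^2)\) for some \(C\). Then
\begin{equation}
dX_t=\mu(X_t)\,dt+dW_t,\qquad X_0=0,
\tag{I.4}
\end{equation}
has a unique global strong solution. \emph{The memory \(X\)} is
\(\mathcal G_t=\sigma(X_t)\).

\medskip
Let \(\Sigma_{i,j}\) be the sum of all words with \(i\) letters \(A_1\) and
\(j\) letters \(A_2\). Thus \(\Sigma_{0,0}=I_n\) and
\(\Sigma_{1,1}=A_1A_2+A_2A_1\). Put
\begin{equation}
\mathcal S=\Span\{\Sigma_{i,j}:i,j\ge0\},\qquad
\mathcal R_{-1}=\Ran B,\qquad
\mathcal R_k=\mathcal S\mathcal R_{k-1}\quad(k\ge0),
\tag{I.5}
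\end{equation}
where a product of vector spaces means the span of the products.

\begin{maintheorem}
Let \(T>0\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item System (I.1) is null controllable with \(k\) stored values if and only
if \(\mathcal R_k=\R^n\). Under (I.2), this holds for
\[
k=\Bigl\lfloor\frac{n-\rank B}{3}\Bigr\rfloor .
\]
For every \(n\) and every positive value of \(\rank B\), some system
satisfying (I.2) needs that many values.

\item For every \(L\) there is a triple \((A_1,A_2,B)\), depending only on
\(L\), with \(m=1\) and satisfying (I.2), for which (I.1) is not null
controllable with any linear memory of complexity at most \(L\).

\item Let \(\mu\) be admissible, and assume one of the following:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(\mu=\alpha e^\gamma\), where \(\alpha\ne0\) and \(\gamma\) are real
polynomials and \(\deg\gamma\ge2\);
\item the Taylor series at \(0\) of \(\mu,\mu',\mu'',\dots\) are
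algebraically independent over \(\CC\). This holds for a residual set of
\(\mu\) in \(C_b^\infty(\R)\).
\end{enumerate}
Then every system satisfying (I.2), whatever \(n\) and \(m\), is null
controllable with the memory \(X\).

\item Let \(\mu\) be an admissible polynomial. If \(\mu\) is not affine,
every system satisfying (I.2) with \(A_2\) diagonalizable over \(\CC\) is
null controllable with the memory \(X\). If \(\mu\) is affine, some such
system is not.
\end{enumerate}
In all the positive assertions, the control can be chosen so that
\begin{equation}
\E\int_0^T\|v(t)\|_{L^2(G)^m}^2dt\le Ce^{C/T}\,\E\|y_T\|_{L^2(\D)^n}^2,
\qquad 0<T\le1,
\tag{I.6}
\end{equation}
with \(C\) independent of \(T\) and \(y_T\).
\end{maintheorem}

\begin{introremark}
Part (iii) covers \(\mu(r)=\varepsilon e^{-r^2}\) for every
\(\varepsilon\ne0\), although then \(|X_t-W_t|\le|\varepsilon|t\). Part (iv)
covers the double-well drift \(\mu(r)=r-r^3\). In both parts the control is
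bounded and has the form
\begin{equation}
v(t,x)=\sum_{i=1}^nu_i(t,x)f_i(X_t),
\tag{I.7}
\end{equation}
with deterministic \(u_i\in C_c^\infty((0,T)\times G)\), and with
\(f_i\in C_c^\infty(\R;\R^m)\) independent of \(T\) and \(y_T\). The bound
(I.6) has the same form as the one proved in~\cite{Fadili} for unrestricted
adapted controls.
\end{introremark}

The count in part (i) rests on the following algebraic fact.

\begin{introproposition}[Sharp stabilization bound]
Let \(\rho=\rank B\). If (I.2) holds and
\(k\ge\lfloor(n-\rho)/3\rfloor\), then \(\mathcal R_k=\R^n\). For all
\(1\le\rho\le n\), there is a triple satisfying (I.2) for which
\(\mathcal R_k\ne\R^n\) whenever \(0\le k<\lfloor(n-\rho)/3\rfloor\).
\end{introproposition}

\begin{proof}
Write \(A(\theta)=A_1+\theta A_2\). Since
\(A(\theta)^l=\sum_j\theta^j\Sigma_{l-j,j}\), we have
\begin{equation}
\mathcal S=\Span\{A(\theta)^l:l\ge0,\ \theta\in\Theta\}
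\quad\text{for every infinite }\Theta\subset\R.
\tag{I.8}
\end{equation}
For a subspace \(V\), let \(V_\theta\) be the smallest
\(A(\theta)\)-stable subspace containing \(V\), so that
\(\mathcal SV=\sum_{\theta\in\Theta}V_\theta\). Put
\(V^+=V+A_1V+A_2V\). Define \(\widetilde V=V^+\) if
\(\dim V^+=\dim V+1\), and \(\widetilde V=V\) otherwise. In the first case,
\(V+A(\theta)V=V^+\) for all \(\theta\) except at most one. Hence
\(\mathcal S\widetilde V=\mathcal SV\) in both cases.

We claim that
\begin{equation}
U=\mathcal SV\text{ is not invariant}
\quad\Longrightarrow\quad
\dim\widetilde U\ge\dim V+3.
\tag{I.9}
\end{equation}
If \(V_\theta=V_{\theta'}\) for some \(\theta\ne\theta'\), this space is
invariant and therefore equals \(U\), which is excluded. The spaces
\(V_\theta/V\subset U/V\) are thus pairwise distinct, and
\(\dim U/V\ge2\). Only the case \(\dim U/V=2\) needs further argument. In
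that case all but at most two of the spaces \(V_\theta/V\) are lines.

Since \(V\) is not invariant, there is \(w\in V\) such that \(A_1w\) and
\(A_2w\) are not both in \(V\). Their classes modulo \(V\) are independent.
Otherwise they would span a line contained in all but at most one of the
spaces \(V_\theta/V\). Hence \(U=V+\R A_1w+\R A_2w\). The vectors
\(A_1^2w\), \(A_2^2w\) and \(\Sigma_{1,1}w\) lie in \(U\), so
\(U^+=U+\R A_1A_2w\). As \(U\) is not invariant,
\(\dim\widetilde U=\dim U+1\). This proves (I.9).

Assume (I.2) and \(\mathcal R_k\ne\R^n\). Then none of
\(\mathcal R_0,\dots,\mathcal R_k\) is invariant. Applying (I.9) to
\(V=\widetilde{\mathcal R}_{j-1}\) for \(0\le j\le k\) gives
\(n\ge\rho+3(k+1)\), which is the first assertion.

For the second, consider a sequence \(b_0,e_0,f_0,b_1,e_1,f_1,\dots\) and
the rules
\begin{equation}
A_1b_l=e_l,\quad A_2b_l=f_l,\quad
A_1f_l=b_{l+1},\quad A_2e_l=-b_{l+1},\quad A_1e_l=A_2f_l=0.
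\tag{I.10}
\end{equation}
Keep the first \(n-\rho+1\) terms as basis vectors and set the later ones
equal to zero. Add \(\rho-1\) basis vectors annihilated by both matrices.
These vectors and \(b_0\) are the columns of \(B\). Condition (I.2) holds.
Since \(A(\theta)^2b_l=0\), induction gives
\(\mathcal R_k\subset\Ran B+\Span\{b_l,e_l,f_l:l\le k\}\). Therefore
\(\dim\mathcal R_k\le\rho+3k+2\), which is less than \(n\) when
\(k<\lfloor(n-\rho)/3\rfloor\).
\end{proof}

Section~1 contains the analytic and algebraic tools. The main theorem is
proved in Section~2. Section~3 gives examples and compares the criteria, and
the last section lists some remaining questions.

\section{Representation formula and tools}

\subsection{Representation formula and invisible directions}

Let \(P_t=e^{td\Delta}\) be the Dirichlet heat semigroup, and let
\[
d\Phi=-\Phi A_1\,dt-\Phi A_2\,dW_t,\qquad\Phi(0)=I_n.
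\]
By~\cite[Section~1]{Fadili}, the dual state with initial value
\(z_0\in L^2(\D)^n\) is \(z(t)=\Phi(t)^*P_tz_0\), and
\[
\E\langle y_T,z(T)\rangle-\langle y(0),z_0\rangle
=\E\int_0^T\!\!\int_G\langle v,B^*z\rangle\,dx\,dt.
\]
Since \(z_0\) is arbitrary, this means that
\begin{equation}
y(0)=P_T\eta-\int_0^TP_t\,\E[\Phi(t)B\1_Gv(t)]\,dt,
\qquad \eta=\E[\Phi(T)y_T].
\tag{1.1}
\end{equation}
For \(T\le1\), the Cauchy--Schwarz inequality gives
\(\|\eta\|^2\le C\E\|y_T\|^2\).

For a deterministic \(\theta\in L^2(0,t)\), put
\(\mathcal E_\theta(t)=\exp(\int_0^t\theta\,dW-\frac12\int_0^t\theta^2ds)\).
It\^o's product rule shows that
\begin{equation}
\E[\mathcal E_\theta(t)\Phi(t)]=\Phi_\theta(t),
\qquad\text{where}\quad
\dot\Phi_\theta=-\Phi_\theta A(\theta),\quad\Phi_\theta(0)=I_n.
\tag{1.2}
\end{equation}

\begin{lemma}[Invisible directions]\label{lem:invisible}
Consider a linear memory \((\mathcal H_t)\). Suppose that some
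\(\xi\ne0\) satisfies \(\xi^*\Phi_\theta(t)B=0\) for all \(t\in(0,T)\) and
\(\theta\in\mathcal H_t\). Then (I.1) is not null controllable with this
memory.
\end{lemma}

\begin{proof}
The variables \(\mathcal E_\theta(t)\), \(\theta\in\mathcal H_t\), span a
dense subspace of \(L^2(\Omega,\mathcal G_t)\), as for every Gaussian space.
By (1.2), \(\E[\xi^*\Phi(t)B\mid\mathcal G_t]=0\). Formula (1.1) then gives
\(\xi^*y(0)=P_T\xi^*\eta\) for every control with this memory. Take
\(y_T=\phi_1e^{TA_1}\xi\), where \(\phi_1\) is the first Dirichlet
eigenfunction. Then \(\eta=\phi_1\xi\), and \(\xi^*y(0)\ne0\).
\end{proof}

In particular, the negative assertions of the main theorem will hold even
for approximate null controllability and \(G=\D\).

\subsection{From a rank condition to a localized control}

We use the following classical result~\cite{FI,FCZ}. Let
\(G_0\subset\D\) be open and nonempty. For \(0<\tau\le1\), the scalar
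Dirichlet heat equation can be driven from any \(\varphi\in L^2(\D)\) to
zero in time \(\tau\) by a control in \(L^2((0,\tau)\times G_0)\) of norm at
most \(Ce^{C/\tau}\|\varphi\|\).

\begin{lemma}[Localization]\label{lem:local}
Let \(V\subset\R^n\) be a subspace. Let
\(R\in C^\infty([0,1];\R^{n\times\ell})\) have its columns in \(V\), and
assume that the columns of the matrices \(R^{(j)}(0)\), \(j\ge0\), span
\(V\). There are \(\tau_0,C>0\) such that, for \(0<\tau\le\tau_0\) and
\(\varphi\in L^2(\D;V)\), some
\(u\in C_c^\infty((0,\tau)\times G)^\ell\) satisfies
\begin{equation}
\int_0^\tau R(t)P_tu(t)\,dt=P_\tau\varphi,
\qquad \|u\|_\infty\le Ce^{C/\tau}\|\varphi\|.
\tag{1.3}
\end{equation}
\end{lemma}

\begin{proof}
Fix a nonempty open set \(G_0\Subset G\) and a function
\(\chi\in C_c^\infty(G)\) equal to one near \(\overline{G_0}\). Apply the
scalar result in a basis of \(V\). It gives a \(V\)-valued controlled heat
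trajectory \(w\) starting from \(\varphi\), whose control acts only in
\((\tau/3,2\tau/3)\times G_0\), and which vanishes for \(t\ge2\tau/3\). Let
\(w_0(t)=P_t\varphi\). Let \(\zeta\) be a fixed smooth function of
\(t/\tau\), equal to one for \(t\le\tau/3\) and to zero for
\(t\ge2\tau/3\).

The function \((1-\chi)w+\chi\zeta w_0\) goes from \(\varphi\) to zero and
solves the heat equation with source
\[
g=\chi\zeta'w_0+d\,[\Delta,\chi](w-\zeta w_0).
\]
This source is supported in
\([\tau/3,2\tau/3]\times\operatorname{supp}\chi\). It involves \(w\) only
away from \(\overline{G_0}\), where \(w\) solves the free heat equation.
Interior estimates cost only powers of \(1/\tau\). Hence
\(F(t)=-g(\tau-t)\) belongs to \(C_c^\infty((0,\tau)\times G;V)\), and
\[
\int_0^\tau P_tF(t)\,dt=P_\tau\varphi,\qquad
\|F\|_{C^l}\le C_le^{C_l/\tau}\|\varphi\|\quad(l\ge0).
\]

By the rank assumption, there are \(J\), \(\tau_0\in(0,1]\) and linear maps
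\(Q_j(t):V\to\R^\ell\), smooth on \([0,\tau_0]\), such that
\(\sum_{j\le J}(-1)^jR^{(j)}Q_j=I_V\). Set
\[
u=\sum_{j\le J}(\partial_t+d\Delta)^j(Q_jF).
\]
Then \(P_tu=\sum_j\partial_t^j(Q_jP_tF)\), and integration by parts in time
gives (1.3).
\end{proof}

\subsection{Bilinear functionals}

A real function \(\Psi(t,\theta)\) of \(t\ge0\) and \(\theta\in L^2(0,t)\)
is called \emph{realizable} if
\[
\Psi(t,\theta)=b^*z(t),\qquad
\dot z=(C_0+\theta C_1)z,\quad z(0)=\xi,
\]
for some constant real matrices \(C_0,C_1\) and vectors \(b,\xi\). It is
\emph{diagonally realizable} if \(C_1\) can be taken diagonal. The closure
properties below are classical; see~\cite{Fliess}.

\begin{lemma}[Realization]\label{lem:real}
Both classes contain \(e^{at}\), \(a\in\R\), and
\(\exp\int_0^t\theta\,ds\). Both are stable under linear combinations,
products and \(\Psi\mapsto\int_0^t\Psi\,ds\). The realizable class is also
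stable under \(\Psi\mapsto\int_0^t\theta\Psi\,ds\).

A realizable \(\Psi\not\equiv0\) can be written as
\(\xi^*\Phi_\theta(t)B\), with \(\xi\ne0\), for a triple with \(m=1\)
satisfying (I.2). If \(\Psi\) is diagonally realizable, \(A_2\) can be taken
diagonalizable.
\end{lemma}

\begin{proof}
The two exponentials have realizations of dimension one. Linear combinations
are realized by direct sums. Products are realized by \(z\otimes\tilde z\),
with matrices \(C_i\otimes I+I\otimes\widetilde C_i\). The two integrals are
obtained by adding a coordinate with derivative \(b^*z\) or
\(\theta b^*z\). Only the last operation can destroy the diagonal form of
\(C_1\).

With \(A_1=-C_0^*\) and \(A_2=-C_1^*\), we have
\(\Psi=\xi^*\Phi_\theta b\). Restrict both matrices to
\(\mathcal R(A_1,A_2,b)\), and replace \(\xi\) by its orthogonal projection
on that space. The functional is unchanged, so the projection is nonzero. A
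diagonalizable matrix remains diagonalizable on a subspace that it
preserves.
\end{proof}

\subsection{Reduction to an equation in the memory variable}

Let \(X\) solve (I.4). On \(\R^n\)-valued functions of \(r\in\R\), define
\[
\mathcal AU=\tfrac12U''+(\mu-A_2)U'-A_1U.
\]
For \(U\in C_c^\infty(\R;\R^n)\), It\^o's formula gives
\[
d\bigl(\Phi\,U(X)\bigr)
=\Phi\,(\mathcal AU)(X)\,dt+\Phi\,(U'-A_2U)(X)\,dW_t.
\]
The stochastic integral is a martingale, and \(\mathcal AU\) is again smooth
with compact support. Thus \(t\mapsto\E[\Phi(t)U(X_t)]\) is smooth on
\([0,\infty)\), and
\begin{equation}
\frac{d^j}{dt^j}\E[\Phi(t)U(X_t)]\Big|_{t=0}=(\mathcal A^jU)(0).
\tag{1.4}
\end{equation}
The formal adjoint of \(2\mathcal A\) is
\[
\mathcal Lp=p''-2\bigl((\mu-A_2^*)p\bigr)'-2A_1^*p.
\]
When \(\mathcal L\) acts on formal series, \(\mu\) stands for its Taylor
series at \(0\). The next proof uses the polynomial dependence of the powers
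of a differential operator on the exponent, a device familiar from the
theory of fractional powers~\cite{GD}.

\begin{lemma}[Passage to a stationary equation]\label{lem:stationary}
Suppose that \(\xi\in\R^n\) is orthogonal to \((\mathcal A^jBf)(0)\) for all
\(j\ge0\) and \(f\in C_c^\infty(\R;\R^m)\). Let \(p\in\R[[r]]^n\) be the
formal solution of
\[
\mathcal Lp=0,\qquad p(0)=0,\qquad p'(0)=\xi.
\]
Then \(B^*p=0\).
\end{lemma}

\begin{proof}
Introduce symbols \(\delta_l\), \(l\in\mathbb Z\), with the rules
\[
\delta_l'=\delta_{l+1},\qquad r\delta_l=-l\,\delta_{l-1}.
\]
They define differentiation, and multiplication by power series, on the
space of formal sums \(\sum_{l\le l_0}c_l\delta_l\) with \(c_l\in\R^n\) and
arbitrary \(l_0\). The sums involving only \(l\ge0\) form a stable subspace.
On it the rules are those of distributions, \(\delta_l\) being the \(l\)-th
derivative of the Dirac mass at \(0\). The hypothesis therefore says that
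\begin{equation}
B^*\mathcal L^s(\xi\delta_0)=0,\qquad s=0,1,2,\dots
\tag{1.5}
\end{equation}

There are matrix polynomials \(Q_i\) such that, for all \(l\in\mathbb Z\),
\[
\mathcal L(c\,\delta_l)
=c\,\delta_{l+2}+\sum_{i\ge1}Q_i(l)c\,\delta_{l+2-i}.
\]
This triangular form makes \(\mathcal L\) bijective on formal sums. For
\(s\in\mathbb Z\), write
\(\mathcal L^s(\xi\delta_0)=\sum_{j\ge0}c_j(s)\delta_{2s-j}\). Then
\[
c_j(s+1)-c_j(s)=\sum_{i<j}Q_{j-i}(2s-i)\,c_i(s),\qquad s\in\mathbb Z.
\]
By induction on \(j\), each \(c_j\) is a polynomial function on
\(\mathbb Z\). By (1.5), \(B^*c_j\) vanishes at all nonnegative integers. It
therefore vanishes at \(s=-1\), that is,
\(B^*\mathcal L^{-1}(\xi\delta_0)=0\).

Finally, for a power series \(g\), put
\(\iota g=\sum_{i\ge0}g^{(i)}(0)\delta_{-i-1}\). The map \(\iota\) is
injective, commutes with multiplication by power series, and satisfies
\((\iota g)'=\iota(g')+g(0)\delta_0\). Hence
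\(\mathcal L(\iota p)=\xi\delta_0\). It follows that \(B^*\iota p=0\), and
so \(B^*p=0\).
\end{proof}

\subsection{Stable subspaces of a differential system}

In this subsection \(\mu\) is regarded as an element of the field
\(\CC((r))\) of formal Laurent series. Let \(\Pi\) and \(M\) be constant
complex \(\nu\times\nu\) matrices, with \(\Pi\) diagonalizable. We
distinguish three cases, each with a subfield \(K\subset\CC((r))\) that is
stable under differentiation.
\begin{enumerate}[label=(\alph*)]
\item \(\mu\) is as in (iii)(a), and \(K=\CC(r,\mu)\).
\item \(\mu\) is as in (iii)(b), and \(K=\CC(\mu,\mu',\mu'',\dots)\).
\item \(\mu\) is a polynomial of degree at least two, \(K=\CC(r)\), and
\(M=M_0+[\Pi,M_1]\) for some matrices \(M_0,M_1\), where \(M_0\) is
diagonalizable and commutes with \(\Pi\).
\end{enumerate}

\begin{lemma}[Splitting]\label{lem:split}
In each of these cases, a \(K\)-subspace \(\mathcal N\subset K^\nu\) that is
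stable under
\[
\nabla Z=Z'-(\mu\Pi+M)Z
\]
is stable under \(\Pi\).
\end{lemma}

\begin{proof}
We first reduce to a line. Let \(Z_1,\dots,Z_e\) be a basis of
\(\mathcal N\ne0\), and put \(\omega=Z_1\wedge\dots\wedge Z_e\). Let
matrices act on exterior powers as derivations. This action preserves
commutators and diagonalizability, so the hypotheses are inherited, and the
line \(K\omega\) is stable under \(\nabla\). Suppose that
\(\Pi\omega\in K\omega\). For \(Z\in\mathcal N\) we then have
\(0=\Pi(Z\wedge\omega)=(\Pi Z)\wedge\omega\), so \(\Pi Z\in\mathcal N\).

It is therefore enough to show that a vector \(\omega\ne0\) with entries in
\(K\) satisfying
\begin{equation}
\omega'=(\mu\Pi+M-a)\omega,\qquad a\in K,
\tag{1.6}
\end{equation}
is an eigenvector of \(\Pi\). We may multiply \(\omega\) by a nonzero
element of \(K\), since this only changes \(a\).

\smallskip
\emph{Case} (a).
The element \(\mu\) is transcendental over \(\CC(r)\), and
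\(\mu'=\beta\mu\) with \(\beta=\gamma'+\alpha'/\alpha\). The rational
function \(\beta\) is unbounded at infinity. Differentiation preserves the
principal ideal domain \(\CC(r)[\mu]\) and does not raise the degree in
\(\mu\). Normalize \(\omega\) to have coprime entries in this ring:
\[
\omega=\sum_{j=0}^h\omega_j(r)\mu^j,\qquad\omega_0\ne0,\quad\omega_h\ne0.
\]
By (1.6) and B\'ezout's identity, \(a\in\CC(r)[\mu]\). Comparing degrees
gives \(a=a_0+a_1\mu\) with \(a_0,a_1\in\CC(r)\).

The coefficient of \(\mu^0\) in (1.6) is \(\omega_0'=(M-a_0)\omega_0\).
Every rational vector \(g\) satisfies \(|g'|=O(|g|/|r|)\) at infinity, so
\(a_0\) is bounded there. The coefficient of \(\mu^{h+1}\) is
\(\Pi\omega_h=a_1\omega_h\). Thus \(a_1\) is a constant eigenvalue of
\(\Pi\); let \(E\) be its spectral projection. If \(h\ge1\), the coefficient
of \(\mu^h\) is
\[
\omega_h'+h\beta\omega_h=(M-a_0)\omega_h+(\Pi-a_1)\omega_{h-1}.
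\]
Applying \(E\) removes the last term, because \(\Pi\) is diagonalizable. We
obtain \(h\beta\omega_h=O(|\omega_h|)\) at infinity, a contradiction. Hence
\(h=0\) and \(\Pi\omega=a_1\omega\).

\smallskip
\emph{Case} (b).
Normalize one entry of \(\omega\) to be \(1\). That entry of (1.6) shows
that \(a\) is the corresponding entry of \((\mu\Pi+M)\omega\). Suppose that
the entries of \(\omega\) lie in \(\CC(\mu,\dots,\mu^{(j)})\), with
\(j\ge0\). By (1.6), so do those of \(\omega'\). The coefficient of
\(\mu^{(j+1)}\) in \(\omega'\) is \(\partial\omega/\partial\mu^{(j)}\), and
it must vanish by algebraic independence. Descending induction shows that
\(\omega\) is constant. Then \(a=a_0+a_1\mu\) with constants \(a_0,a_1\),
and (1.6) gives \(\Pi\omega=a_1\omega\).

\smallskip
\emph{Case} (c).
Normalize \(\omega=\sum_{j=0}^h\omega_jr^j\), with \(\omega_h\ne0\), to have
coprime polynomial entries. As in case (a), \(a\) is a polynomial, of degree
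at most \(\deg\mu\). Write \(a=c\mu+a_0\), with \(c\in\CC\) and
\(\deg a_0<\deg\mu\). Then
\begin{equation}
\omega'=\mu(\Pi-c)\omega+(M-a_0)\omega.
\tag{1.7}
\end{equation}
The leading coefficient gives \(\Pi\omega_h=c\omega_h\). With \(E\) the
corresponding spectral projection,
\begin{equation}
E\omega'=EM\omega-a_0E\omega.
\tag{1.8}
\end{equation}
Since \(E\omega\) has degree \(h\), the polynomial \(a_0\) is constant.
Equation (1.7) now shows that \((\Pi-c)\omega\) has degree at most
\(h-\deg\mu\le h-2\).

Suppose that \(h\ge1\). Then \(\omega_h\) and \(\omega_{h-1}\) both lie in
\(\Ran E\), where \(EM\) coincides with \(M_0\). The coefficients of \(r^h\)
and \(r^{h-1}\) in (1.8) give
\[
(M_0-a_0)\omega_h=0,\qquad(M_0-a_0)\omega_{h-1}=h\omega_h\ne0.
\]
This is impossible for a diagonalizable \(M_0\). Hence \(h=0\) and
\(\Pi\omega=c\omega\).
\end{proof}

\section{Proof of the main theorem}

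\subsection{Stored values}

A memory with \(k\) stored values is a linear memory whose kernels
\(\theta\) are step functions with at most \(k\) jumps in \((0,t)\). For such
a kernel, \(\Phi_\theta(t)\) is a product of at most \(k+1\) matrices
\(e^{-sA(\vartheta)}\), each of which lies in \(\mathcal S\). Hence
\(\Ran\Phi_\theta(t)B\subset\mathcal R_k\). Lemma~\ref{lem:invisible} shows
that \(\mathcal R_k=\R^n\) is necessary.

Conversely, assume \(\mathcal R_k=\R^n\). For \(\vartheta\in\R\), let
\(V(\vartheta)=\sum_{j\ge0}\Ran A(\vartheta)^jB\). These spaces span
\(\mathcal R_0\). For \(\mathbf t,\boldsymbol\theta\in\R^k\), put
\(t_0=0\) and
\[
H(\mathbf t,\boldsymbol\theta)
=e^{-(t_1-t_0)A(\theta_1)}\cdots e^{-(t_k-t_{k-1})A(\theta_k)},
\]
with \(H=I_n\) if \(k=0\). By (I.8) and analyticity in \(\mathbf t\), the
vectors \(H(\mathbf t,\boldsymbol\theta)\kappa\), with
\(\kappa\in\bigcup_\vartheta V(\vartheta)\), span \(\mathcal R_k\) even when
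\(t_1<\dots<t_k\) are confined to a given open interval. For
\(l=1,\dots,n\) we can therefore choose successively
\[
\frac{2l-2}{2n}<t_1^l<\dots<t_k^l<\frac{2l-1}{2n},\qquad
\boldsymbol\theta^l\in\R^k,\quad\vartheta_l\in\R,\quad
\kappa_l\in V(\vartheta_l),
\]
so that the vectors \(H(\mathbf t^l,\boldsymbol\theta^l)\kappa_l\) form a
basis of \(\R^n\).

Set \(H_l=H(\tau\mathbf t^l,\boldsymbol\theta^l)\). The determinant of
\((H_l\kappa_l)_{l\le n}\) is entire in \(\tau\) and nonzero at \(\tau=1\).
Its modulus is thus at least \(c\tau^q\) on some interval \((0,\tau_*]\). We
take \(\tau_*\) smaller than the constants \(\tau_0\) given by
Lemma~\ref{lem:local} for
\begin{equation}
R(t)=e^{-tA(\vartheta_l)}B,\qquad V=V(\vartheta_l),\qquad1\le l\le n.
\tag{2.1}
\end{equation}
Fix \(\tau=\min\{T,\tau_*\}\). The function \(\eta\) in (1.1) decomposes as
\[
\eta=\sum_{l=1}^n\eta_l\,H_l\kappa_l,\qquad
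\eta_l\in L^2(\D),\quad\|\eta_l\|\le C\tau^{-q}\|\eta\|.
\]

Put \(h=\tau/(2n)\) and \(a_l=(2l-1)h\). Let \(\Theta_l\) be the step
function equal to \(\theta_i^l\) on \((\tau t_{i-1}^l,\tau t_i^l)\) and to
\(\vartheta_l\) after \(\tau t_k^l\). For \(t\ge0\),
\[
\Phi_{\Theta_l}(a_l+t)=H_lD_l\,e^{-tA(\vartheta_l)},\qquad
D_l=e^{-(a_l-\tau t_k^l)A(\vartheta_l)}.
\]
The vector \(D_l^{-1}\kappa_l\) belongs to \(V(\vartheta_l)\). Let \(u_l\)
be given by Lemma~\ref{lem:local} for (2.1), on the interval \((0,h)\), with
\(\varphi=(P_{T-a_l-h}\eta_l)D_l^{-1}\kappa_l\). Define
\[
v(t)=\mathcal E_{\Theta_l}(t)\,u_l(t-a_l)
\quad\text{for }t\in(a_l,a_l+h),
\]
and \(v=0\) outside these \(n\) intervals. By (1.2), the \(l\)-th interval
contributes \((P_T\eta_l)H_l\kappa_l\) to the integral in (1.1). Hence
\(y(0)=0\).

On that interval, \(\mathcal E_{\Theta_l}(t)\) is a function of \(t\),
\(W_t\) and the \(k\) values \(W_{\tau t_i^l}\). So \(v\) uses \(k\) stored
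values, each of which is overwritten \(n\) times by the current value of
\(W\). The second moments of the \(\mathcal E_{\Theta_l}(t)\) are bounded
uniformly in \(t\le\tau\le\tau_*\), and (1.3) gives (I.6). Together with the
sharp stabilization bound, this proves (i).

\subsection{Linear memories}

Let \(\mathcal I\) denote integration from \(0\). Consider the functions of
\(s\)
\begin{equation}
s^i\quad(0\le i\le L),\qquad
\mathcal I^{L+1-j}(s^i\theta)\quad(0\le i,j\le L),
\tag{2.2}
\end{equation}
and let \(\Psi(t,\theta)\) be their Gram determinant in \(L^2(0,t)\). By
Lemma~\ref{lem:real}, the functions (2.2), their scalar products and
\(\Psi\) are realizable.

A linear combination of the functions in the second group is a polynomial of
degree at most \(L\) exactly when its derivative of order \(L+1\) vanishes.
Consequently, \(\Psi(t,\theta)=0\) if and only if \(\theta\) satisfies an
equation (I.3) on \((0,t)\). A solution of (I.3) is smooth away from the
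zeros of the leading coefficient, and there are at most \(L\) such zeros.
Thus \(\Psi(t,\theta)\ne0\) for a step function with \(L+1\) jumps.

Lemma~\ref{lem:real} provides a triple satisfying (I.2), with \(m=1\), and a
vector \(\xi\ne0\) such that \(\Psi=\xi^*\Phi_\theta B\). This functional
vanishes on the kernels of every linear memory of complexity at most \(L\).
Lemma~\ref{lem:invisible} proves (ii).

\subsection{Scalar diffusions}

\begin{proposition}[Rank condition for the memory \(X\)]\label{prop:rank}
Assume (I.2). Suppose either that \(\mu\) is as in (iii), or that \(\mu\) is
a polynomial of degree at least two and \(A_2\) is diagonalizable over
\(\CC\). Then the vectors \((\mathcal A^jBf)(0)\), with \(j\ge0\) and
\(f\in C_c^\infty(\R;\R^m)\), span \(\R^n\).
\end{proposition}

\begin{proof}
Suppose that \(\xi\ne0\) is orthogonal to all these vectors.
Lemma~\ref{lem:stationary} gives a nonzero formal series \(p_0\) with
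\(\mathcal Lp_0=0\) and \(B^*p_0=0\). Put
\(q_0=p_0'-2(\mu-A_2^*)p_0\). Then \(Z_0=(p_0,q_0)\) satisfies
\(\nabla Z_0=0\), where
\[
\Pi=\begin{pmatrix}2I_n&0\\0&0\end{pmatrix},\qquad
M=\begin{pmatrix}-2A_2^*&I_n\\2A_1^*&0\end{pmatrix}.
\]
Lemma~\ref{lem:split} applies to these matrices. In the polynomial case we
take \(M_0=\operatorname{diag}(-2A_2^*,0)\), and note that every block
off-diagonal matrix is a commutator with \(\Pi\).

Define matrices with entries in \(K\) by
\[
O_0=(B^*\ \ 0),\qquad O_{j+1}=O_j'+O_j(\mu\Pi+M).
\]
For every vector \(Z\),
\begin{equation}
(O_jZ)'=O_{j+1}Z+O_j\nabla Z.
\tag{2.3}
\end{equation}
It follows that \(O_jZ_0=0\) for all \(j\). The rank of a linear system does
not change under a field extension. Hence
\[
\mathcal N=\{Z\in K^{2n}:O_jZ=0\text{ for all }j\ge0\}
\]
is nonzero. It is stable under \(\nabla\) by (2.3), and therefore under
\(\Pi\). So whenever \((p,q)\in\mathcal N\), the space \(\mathcal N\)
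contains \((p,0)\) and \((0,q)\), and also
\begin{equation}
\nabla(0,q)=(-q,q'),\qquad
\nabla(p,0)=(p'-2\mu p+2A_2^*p,\,-2A_1^*p).
\tag{2.4}
\end{equation}

Let
\[
V=\{b\in\R^n:b^*p=0\text{ for all }(p,q)\in\mathcal N\}.
\]
This space contains \(\Ran B\). Take \(b\in V\). The first vector in (2.4)
shows that \(b^*\) also annihilates the second component of every element of
\(\mathcal N\). Applying \(b^*\) to both components of the second vector
then gives \(b^*A_2^*p=b^*A_1^*p=0\). Thus \(V\) is invariant, and
\(V=\R^n\) by (I.2). This forces \(\mathcal N=0\), a contradiction.
\end{proof}

By Proposition~\ref{prop:rank} and (1.4), there are
\(f_1,\dots,f_n\in C_c^\infty(\R;\R^m)\) such that the matrix \(R(t)\) with
columns \(\E[\Phi(t)Bf_i(X_t)]\) satisfies the hypothesis of
Lemma~\ref{lem:local} with \(V=\R^n\). Apply that lemma with
\(\tau=\min\{T,\tau_0\}\) and \(\varphi=P_{T-\tau}\eta\), extend \(u\) by
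zero, and define \(v\) by (I.7). Then
\[
\int_0^TP_t\,\E[\Phi(t)B\1_Gv(t)]\,dt
=\int_0^\tau R(t)P_tu(t)\,dt=P_T\eta.
\]
So \(y(0)=0\), and (1.3) gives (I.6). This proves the controllability
assertions in (iii) and (iv).

We next check that condition (iii)(b) is generic. Maillet's
theorem~\cite{Maillet} states that a formal power series satisfying a
nontrivial algebraic differential equation belongs to a Gevrey class. If
(iii)(b) fails, there is therefore an integer \(l\) such that
\(|\mu^{(j)}(0)|\le l^{j+1}(j!)^l\) for all \(j\). For each \(l\), these
inequalities define a closed subset of the Fr\'echet space
\(C_b^\infty(\R)\). Its interior is empty, since a basic neighborhood
restricts only finitely many derivatives. The exceptional set is thus
meagre.

Finally, let \(\mu(r)=\mu_0-ar\) be affine. Then \(X_t\) generates the same
\(\sigma\)-field as \(\int_0^te^{as}dW_s\), so the memory is linear with
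\(\mathcal H_t=\R e^{as}\). Put \(g=\exp(\mathcal I\theta)\), and let
\(\Psi(t,\theta)\) be the Gram determinant of \(g-1\) and
\(\mathcal I(e^{as}g)\) in \(L^2(0,t)\). This functional is diagonally
realizable. Since \(g'=\theta g\), it vanishes exactly when
\(\theta\in\mathcal H_t\). Lemmas~\ref{lem:real} and~\ref{lem:invisible}
give the negative assertion in (iv), and the proof of the main theorem is
complete.

\section{Examples and comparison with the word-rank condition}

\begin{example}[At most three equations]
For \(n\le3\), part (i) shows that (I.2) already gives null controls of the
form \(u(t,x,W_t)\). This applies to the mixed-word example
of~\cite[Section~3]{Fadili}, where \(B=e_1\), \(A_2B=A_2A_1B=e_2\) and
\(A_1A_2B=e_3\). Here \(B\), \(A_2B\) and \(\Sigma_{1,1}B=e_2+e_3\) form a
basis. A mixed word is needed, but the control does not have to distinguish
the order of its letters.
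\end{example}

\begin{example}[A smallest system that needs memory]
Take (I.10) with \(n=4\) and \(B=b_0\). Then
\[
\Phi(t)B=b_0-te_0-W_tf_0+\Bigl(tW_t-2\int_0^tW_s\,ds\Bigr)b_1.
\]
The last coefficient is \(-2\) times the signed area under the Brownian
bridge on \([0,t]\). It is centered and independent of \(W_t\). A control
\(u(t,x,W_t)\) therefore has no effect on the \(b_1\) component of \(y(0)\).
One stored value restores null controllability. The chain with \(n=3k+1\)
needs \(k\) stored values, whereas the diffusion
\(dX=\varepsilon e^{-X^2}dt+dW\), \(\varepsilon\ne0\), works for all \(k\).
\end{example}

\begin{example}[Quaternionic couplings]
Identify \(\R^4\) with the quaternions. Let \(A_1\) and \(A_2\) be left
multiplication by \(\mathbf i\) and \(\mathbf j\), and let \(B\) be any
nonzero vector. There is no nontrivial invariant subspace, so (I.2) holds.
However, \(A(\theta)^2=-(1+\theta^2)I_4\), and hence
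\[
\mathcal R_0=\Span\{B,\mathbf iB,\mathbf jB\}\ne\R^4.
\]
No choice of a single control direction makes the controls \(u(t,x,W_t)\)
sufficient. Since \(A_2\) is diagonalizable over \(\CC\), part (iv) shows
that the double-well memory \(dX=(X-X^3)dt+dW\) suffices for every
\(B\ne0\).
\end{example}

\begin{example}[Memories of finite complexity]\label{ex:linear}
Let \(dZ=FZ\,dt+g\,dW\), \(Z_0=0\), be a time-invariant filter in
\(\R^\ell\), and let the control know \(Z_t\) and \(k\ge1\) past values
\(Z_{s_i(t)}\). If \(\chi\) is the characteristic polynomial of \(F\), every
kernel \(\theta\) satisfies
\[
\prod_{i=1}^k(s-s_i(t))^{\ell}\;\chi(-\partial_s)\theta=0
\quad\text{on }(0,t).
\]
Indeed, \(\chi(-\partial_s)\theta\) is a distribution of order less than
\(\ell\) supported at the sampling times. The complexity is at most
\(k\ell\), uniformly in \(F\), \(g\) and the sampling times, so a single
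system defeats all these memories. The choice
\(Z_t=(W_t,\int_0^tW\,ds)\) includes delays and moving averages. The
fractional kernel \((t-s)^{H-1/2}\), \(H>0\), has complexity one.
\end{example}

\section*{Conclusion and perspectives}

For constant couplings and a common scalar diffusion, the current value of
the noise gives a control access to the symmetrized words, and each stored
value adds one symmetrized factor. Linear memories of bounded complexity
cannot recover the word-rank condition for all systems. One suitable
nonlinear scalar diffusion does, with a cost bound of the same form as for
unrestricted controls.

We do not know whether diagonalizability of \(A_2\) can be dropped in part
(iv). More generally, the drifts that serve all systems remain to be
characterized. The construction in part (ii) does not attempt to minimize
the number of equations, and the optimal order of a time-invariant filter
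for a given \(n\) is not determined here. It would also be interesting to
know how the count in part (i) changes when values may be stored at stopping
times.

\end{document}
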